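\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\EGK}{E_{\mathrm{GK}}}
\newcommand{\Pn}{P^{\otimes n}}
\newcommand{\Qn}{Q^{\otimes n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{When Can a Quantized MAC Beat Noiseless Links in Low-Power Distributed Hypothesis Testing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors, each with $n$ observations and an input budget of $o(n)$, report over a multiple-access channel (MAC) to a decision center with side information. Bouette and Wigger found that the best discrete MACs have the same Stein-exponent as two noiseless zero-rate links. We ask whether a MAC can do better while still carrying only $o(n)$ bits. We answer this for finite source alphabets, a strictly positive alternative, and \emph{quantized} MACs. These have real vector inputs and arbitrary noise, their finite output is determined by boundedly many polynomial inequalities, and they do not react to inputs below a fixed cost. We give a single-letter formula for the largest Stein-exponent in this class, with a strong converse. It exceeds the exponent of noiseless links if and only if the sensors' observations have a nontrivial G\'acs--K\"orner common part under the null. An adder with binary noise and a one-bit comparator attains it. For a peak-limited Gaussian MAC with a one-bit output and blocklength-dependent noise, we determine the exponent in three regimes, in the last of which the new exponent appears. For quantized MACs with finite noise, bounded costs and one scalar input, we show that exactly one class must be added to the four classes of discrete MACs.
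\end{abstract}

\section{Introduction}

A battery-powered sensor can collect many more samples than it can afford to report. When two such sensors share a radio channel, their signals combine before the receiver digitizes them. The few bits that leave the receiver's converter are then functions of both observations. This paper asks whether such bits can be worth more, for hypothesis testing, than bits that the sensors send separately.

The figure of merit is the Stein-exponent: the best exponential decay rate of the type-II error probability when the type-I error probability may be as large as $\epsilon<1$. Its study under communication constraints began with Ahlswede and Csisz\'ar \cite{AC} and Han \cite{Han}. For noiseless links carrying $o(n)$ bits and a strictly positive alternative, Shalaby and Papamarcou \cite{SP} showed that nothing improves on Han's scheme, in which every terminal checks the typicality of its own sequence. Noisy channels used at a positive rate are treated in \cite{SG,SW}.

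The closest works impose a sublinear input cost. Bounhar, Sarkiss and Wigger \cite{BSW} proved that a discrete channel from one sensor is then either useless or as good as a noiseless zero-rate link. Bouette and Wigger \cite{BW} considered two sensors. They showed that generalized Gaussian MACs with matching moment constraints are useless, and they divided the discrete memoryless MACs (DMMACs) into four classes, in which neither sensor, one of the two, or both effectively have a noiseless link. In all these results, noiseless links are the best case. The converse for the best class reveals the codewords to the decision center. This is harmless because a finite input alphabet leaves only $e^{o(n)}$ admissible codewords.

A receiver with analog inputs and a quantized output lies between the continuous and the discrete models of \cite{BW}. Under the sensitivity condition stated below it still conveys only $o(n)$ bits, but a single input symbol can now describe a whole observation. Are noiseless links still the best case? For a strictly positive alternative, we prove the following.
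\begin{itemize}
\item The largest Stein-exponent of a quantized MAC (Definition~\ref{def:q}) is given by Han's minimization with one more constraint: the sensors must agree on their G\'acs--K\"orner common part \cite{GK}. Noiseless links can be beaten exactly when this part is nontrivial.
\item Infinite precision is not needed. Consider a peak-limited Gaussian MAC with a one-bit output and noise variance $\sigma_n^2\le1$, on which each sensor may use $\Gamma$ slots. It is useless if $\Gamma/\sigma_n^2\ll n$, equivalent to noiseless links if $\Gamma\ln(1/\sigma_n)\ll n\ll\Gamma/\sigma_n^2$, and attains the new exponent if $\Gamma\ln(1/\sigma_n)\gg n$.
\item A quantized MAC with finite noise, bounded costs and one scalar input has either the new exponent or one of the four exponents of \cite{BW}. The zeros of its transition law decide which.
\end{itemize}

The achievability proof combines known ideas: computation over a MAC \cite{NG}, the use of a common part on a MAC \cite{CES}, and signaling through forbidden outputs \cite{BSW}. In effect the channel serves as an equality oracle, a resource studied in communication complexity \cite{CLV}.

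The main work is the converse, which shows that no receiver in the class can compute anything more useful. It starts from a theorem of Alon \emph{et al.} \cite{APPRS} that finds large homogeneous rectangles in semialgebraic relations. That theorem concerns independent inputs, whereas our sensors are correlated. We therefore write the source as a mixture of independent sources, find a rectangle in each, and recouple its two sides by reverse hypercontractivity \cite{MOS}. Iterating this step changes the joint law of the source, and even enlarges its support, at no exponential cost. Related lower bounds are known on the dimension in which one inequality can separate all close pairs of strings from all distant pairs \cite{HHM,FHV}, and \cite{BHKR} uses rectangles to bound approximate sign-rank. Those results do not determine error exponents.

Sections~\ref{sec:not} and~\ref{sec:model} give the notation and the model. Section~\ref{sec:res} states the three theorems, Sections~\ref{sec:p1}--\ref{sec:p3} prove them, and Section~\ref{sec:sum} concludes. The recoupling argument is in the Appendix.

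\section{Notation}\label{sec:not}

Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $R^{\otimes n}$ is the $n$-fold product of a probability mass function (pmf) $R$. Inequalities between measures are entrywise. The typical set $\mc T_\xi(R)$ consists of the sequences whose type is entrywise within $\xi$ of $R$ and vanishes where $R$ does. We write $\binom{n}{\le k}=\sum_{i\le k}\binom ni$. A \emph{rectangle} is a product of two sets, and a \emph{box} is a product of three.

The support of a pmf $R$ on $\mc A\times\mc B$ is the edge set of a bipartite graph. Discard the isolated vertices, and let $\mc A_j,\mc B_j$ be the two sides of the $j$-th connected component. The \emph{closure} of $R$ is
\[
\cl(R)\triangleq\bigcup_j\mc A_j\times\mc B_j .
\]
Under $R$, either coordinate determines the index $j$. This index is the G\'acs--K\"orner common part.

A sequence of sets $(G_n)$ is \emph{$R$-heavy} if $\frac1n\ln R^{\otimes n}(G_n)\to0$.

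\section{General Model}\label{sec:model}

We use the testing problem of \cite{BW}. Sensor $\ell\in\{1,2\}$ observes $U_\ell^n$, and the decision center observes $V^n$. The triples $(U_{1,i},U_{2,i},V_i)$ are i.i.d.\ on a finite set $\mc U_1\times\mc U_2\times\mc V$, with pmf $P$ under $H=0$ and $Q$ under $H=1$. As in \cite{SP}, we assume throughout that
\[
Q(u_1,u_2,v)>0\quad\text{for all }(u_1,u_2,v).
\]
The null $P$ is arbitrary. We denote by $\mc J$ the set of components of $P_{U_1U_2}$.

Sensor $\ell$ has an input alphabet $\mc X_\ell\subseteq\mathbb R^{d_\ell}$ containing $0$, and a cost function $c_\ell\ge0$ that vanishes exactly at $0$. Each of its codewords $x_\ell^n=f_\ell(u_\ell^n)$ must satisfy
\begin{equation}\label{eq:cost}
\sum_{i=1}^n c_\ell(x_{\ell,i})\le\Gamma_\ell(n),\qquad\text{where }\Gamma_\ell(n)\to\infty\text{ and }\Gamma_\ell(n)/n\to0 .
\end{equation}
The channel outputs are $Y_i=q(X_{1,i},X_{2,i},Z_i)$. The noise variables $Z_i$ are i.i.d.\ on an arbitrary space $\mc Z$ and independent of the sources, and $q$ is measurable in $z$. The transition law is denoted $W(y|x_1,x_2)$. The decision center guesses $g(Y^n,V^n)\in\{0,1\}$, and we say that it \emph{accepts} when it guesses $0$. The error probabilities are
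\[
\alpha_n=\mathbb P[g(Y^n,V^n)=1\mid H=0],\qquad \beta_n=\mathbb P[g(Y^n,V^n)=0\mid H=1].
\]

\begin{definition}
For $\epsilon\in[0,1)$, the Stein-exponent $\theta^*$ is the supremum of $\liminf_n-\frac1n\ln\beta_n$ over all sequences $(f_1,f_2,g)$ that satisfy \eqref{eq:cost} and $\limsup_n\alpha_n\le\epsilon$.
\end{definition}

\begin{definition}\label{def:q}
The MAC is \emph{quantized} if its output alphabet $\mc Y$ is finite and there are an integer $m\geq1$ and a constant $c_0>0$ such that:
\begin{itemize}
\item[(Q1)] For every $z$, the value $q(x_1,x_2,z)$ is determined by the truth values of $m$ inequalities $p(x_1,x_2)\ge0$. Each $p$ is a real polynomial of degree at most $m$ and may depend on $z$.
\item[(Q2)] If $c_1(x_1)<c_0$ and $c_2(x_2)<c_0$, then $q(x_1,x_2,z)=q(0,0,z)$ for every $z$.
\end{itemize}
\end{definition}

Condition (Q1) allows several antennas, fading and additive noise of any law, polynomial nonlinearities and envelope detection, followed by finite-resolution analog-to-digital converters. Condition (Q2) holds if the receiver has a sensitivity threshold, or if switching on a transmitter costs at least $c_0$. Every DMMAC is quantized. For a fixed noise sequence, \eqref{eq:cost} and (Q2) leave only $e^{o(n)}$ possible output sequences. Hence
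\[
I(X_1^n,X_2^n;Y^n)\le H(Y^n|Z^n)=o(n)
\]
under both hypotheses, and zero-rate links are the appropriate benchmark.

Our converses rest on the following notion and proposition.

\begin{definition}\label{def:rich}
Let $\mc A,\mc B$ be finite. A sequence $G_n\subseteq\mc A^n\times\mc B^n$ is \emph{rectangle-rich} if there are $\kappa\ge1$ and $\delta_n\to0$ such that, for all pmfs $\mu$ on $\mc A^n$ and $\nu$ on $\mc B^n$, the set $G_n$ contains a rectangle $A\times B$ with
\[
\mu(A)\nu(B)\ge e^{-n\delta_n}\big[(\mu\otimes\nu)(G_n)\big]^\kappa .
\]
\end{definition}

\begin{proposition}\label{prop}
Let $(G_n)$ be rectangle-rich and $R$-heavy. Then it is $R'$-heavy for every pmf $R'$ that has the same two marginals as $R$ and whose support equals $\cl(R)$.
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Results}\label{sec:res}

For a set of sensors $\mc S\subseteq\{1,2\}$, let
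\[
E_{\mc S}\triangleq\min\big\{D(\tilde P\|Q):\ \tilde P_V=P_V,\ \tilde P_{U_\ell}=P_{U_\ell}\text{ for }\ell\in\mc S\big\}.
\]
These are the four exponents of \cite[Theorem 3]{BW}. In particular, $E_\emptyset=D(P_V\|Q_V)$ is the exponent of the local test, and $E_{\{1,2\}}$ is that of two noiseless zero-rate links. We add a fifth:
\begin{equation}\label{eq:EGK}
\EGK\triangleq\min\big\{D(\tilde P\|Q):\ \tilde P_V=P_V,\ \tilde P_{U_1}=P_{U_1},\ \tilde P_{U_2}=P_{U_2},\ \tilde P_{U_1U_2}\big(\cl(P_{U_1U_2})\big)=1\big\}.
\end{equation}

A \emph{ladder} of length $N$ and height $w>0$ consists of an output $y$ and inputs $a_1,\dots,a_N\in\mc X_1$ and $b_1,\dots,b_N\in\mc X_2$ with
\[
W(y|a_i,b_i)\ge w\ \text{ for all }i,\qquad W(y|a_i,b_j)=0\ \text{ for all }i<j .
\]
The class $\mc C_{\mathrm{ladder}}$ consists of the quantized MACs that have ladders of every length, with a common height and uniformly bounded symbol costs.

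\begin{theorem}\label{th1}
Let $Q>0$ and $\epsilon\in[0,1)$, and let the budgets be as in \eqref{eq:cost}. Every quantized MAC satisfies
\[
\theta^*\le\EGK ,
\]
and equality holds for every MAC in $\mc C_{\mathrm{ladder}}$. The upper bound remains valid if the noise law depends on $n$, if all terminals know the noise sequence, and if the sensors have causal output feedback.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p1}.
\end{IEEEproof}

\begin{example}\label{ex}
Let $\mc X_\ell=\mathbb R$ and $c_\ell(x)=x^2$, let $Z$ be uniform on $\{-1,1\}$, and let
\[
Y=\one\{x_1+x_2+Z\ge2\}.
\]
This MAC is quantized with $c_0=1/4$. The output $y=1$ and the inputs $a_i=(i+\frac12)/N$, $b_j=1-j/N$ form a ladder of height $1/2$, so $\theta^*=\EGK$.

For instance, let $V$ be constant, and let $U_1,U_2$ be uniform bits that are equal under $P$ and independent under $Q$. Noiseless zero-rate links give the exponent $0$. This noisy MAC gives the centralized exponent $D(P\|Q)=\ln2$, however slowly the energy budgets grow.
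\end{example}

\begin{remark}
Some quantized MAC beats noiseless links if and only if $|\mc J|\ge2$. If $|\mc J|=1$, the last constraint in \eqref{eq:EGK} follows from the others, so $\EGK=E_{\{1,2\}}$. For the other direction, note that the minimizer defining $E_{\{1,2\}}$ is unique by strict convexity. It is positive on the product of the three marginal supports, since otherwise mixing in a small amount of $P_{U_1}\otimes P_{U_2}\otimes P_V$ would lower the divergence. If $|\mc J|\ge2$, it therefore violates the last constraint in \eqref{eq:EGK}, and $\EGK>E_{\{1,2\}}$.
\end{remark}

\begin{remark}
The noise need not have atoms. The proof only uses a ladder of length $N=|\mc J|^n+2$ whose height $w_n$ satisfies $w_n\min_\ell\Gamma_\ell(n)\to\infty$. In Example~\ref{ex}, let $Z\le1$ instead have a density with $\mathbb P[Z\ge1-s]=(\ln\frac1s)^{-1/2}$ for small $s$. The same ladder has height $(\ln 2N)^{-1/2}$ for large $N$. Thus $\theta^*=\EGK$ whenever both budgets grow faster than $\sqrt n$.
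\end{remark}

\begin{remark}
Theorem~\ref{th1} fails without (Q1). Let the inputs be nonnegative integers with cost $\one\{x\ne0\}$, and let $Y$ be the $x_2$-th binary digit of $x_1$. One use of this channel evaluates any Boolean function of $(U_1^n,U_2^n)$. For constant $V$ it therefore achieves $D(P\|Q)$, even when $\EGK=0$.
\end{remark}

\subsection{The Gaussian MAC with a one-bit output}

Let $\mc X_\ell=[-1,1]$, $c_\ell(x)=\one\{x\ne0\}$, and $\Gamma_1=\Gamma_2=\Gamma$. Consider
\begin{equation}\label{eq:gauss}
Y_i=\one\{x_{1,i}+x_{2,i}+\sigma_nZ_i\ge0\},
\end{equation}
where the $Z_i$ are standard Gaussian and $\sigma_n\in(0,1]$ may depend on the blocklength.

\begin{theorem}\label{th2}
Let $Q>0$ and $\epsilon\in[0,1)$, and let $\Gamma$ be as in \eqref{eq:cost}. For the MAC \eqref{eq:gauss}:
\begin{enumerate}
\item If $\Gamma/(n\sigma_n^2)\to0$, then $\theta^*=E_\emptyset$.
\item If $\Gamma/(n\sigma_n^2)\to\infty$ and $\frac\Gamma n\ln\frac1{\sigma_n}\to0$, then $\theta^*=E_{\{1,2\}}$.
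\item If $\frac\Gamma n\ln\frac1{\sigma_n}\to\infty$, then $\theta^*=\EGK$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p2}.
\end{IEEEproof}

\begin{remark}
Case 1) also follows from \cite[Theorem 2]{BW} by rescaling the inputs. For $\sigma_n=1/n$, the exponent is $E_{\{1,2\}}$ when $\Gamma\ll n/\ln n$, and $\EGK$ when $n/\ln n\ll\Gamma\ll n$. A polynomial signal-to-noise ratio is thus enough for the gain, although this channel has no forbidden outputs.
\end{remark}

\subsection{Quantized MACs with finite noise}

Following the terminology of \cite{BW}, call Sensor 1 \emph{sparse} if $W(y|x_1,x_2)=0<W(y|x_1',x_2)$ for some $y,x_1,x_1',x_2$. The definition for Sensor 2 is symmetric.

\begin{theorem}\label{th3}
Let $Q>0$ and $\epsilon\in[0,1)$, and let the budgets be as in \eqref{eq:cost}. Consider a quantized MAC with finite $\mc Z$, bounded cost functions, and $\mc X_2\subseteq\mathbb R$.
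\begin{enumerate}
\item If the MAC belongs to $\mc C_{\mathrm{ladder}}$, then $\theta^*=\EGK$.
\item Otherwise $\theta^*=E_{\mc S}$, where $\mc S$ is the set of sparse sensors.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p3}.
\end{IEEEproof}

\begin{remark}
The symbols $a_i$ of a ladder are distinct, so every DMMAC falls under case 2). For $Q>0$ this recovers \cite[Theorem 3]{BW}, and it explains why the fifth exponent does not occur there.
\end{remark}

\section{Proof of Theorem~\ref{th1}}\label{sec:p1}

\subsection{Achievability}\label{sec:ach}

Fix $\xi>0$, and identify $\mc J^n\cup\{*_1,*_2\}$ with $\{1,\dots,N\}$, where $N=|\mc J|^n+2$. If $U_\ell^n\in\mc T_\xi(P_{U_\ell})$, let $M_\ell\in\mc J^n$ list the components of its letters. Otherwise let $M_\ell=*_\ell$. The \emph{ideal test} accepts when $M_1=M_2$ and $V^n\in\mc T_\xi(P_V)$.

Its type-I error probability vanishes by the law of large numbers. The joint type of an accepted triple has marginals within $\xi$ of those of $P$, and its $(U_1,U_2)$-marginal is supported on $\cl(P_{U_1U_2})$. By the method of types \cite[Ch.~11]{CT}, the type-II exponent is at least the minimum of $D(\cdot\|Q)$ over the pmfs with these two properties. By compactness, this minimum tends to $\EGK$ as $\xi\to0$.

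To check $M_1=M_2$ over the channel, take a ladder of length $N$ and height $w$ with costs at most $\bar c$. Put $r=\lfloor\min_\ell\Gamma_\ell/(2\bar c)\rfloor$, so that $2r\le n$ for large $n$.

\textit{Sensor 1} sends $a_{M_1}$ in the first $r$ slots, $a_{N+1-M_1}$ in the next $r$ slots, and then $0$.

\textit{Sensor 2} does the same with $b_{M_2}$ and $b_{N+1-M_2}$.

\textit{The decision center} accepts if $y$ appears in both phases and $V^n\in\mc T_\xi(P_V)$.

The output $y$ is impossible in the first phase if $M_1<M_2$, and in the second if $M_1>M_2$. Thus $\beta_n$ is at most that of the ideal test. The type-I error probability increases by at most $2(1-w)^r$, which tends to $0$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:fix}
Let $F$ be a random set of source triples with $\E[\Pn(F)]\ge2\eta>0$ and $\E[\Qn(F)]\le\beta$. Then some realization satisfies $\Pn(F)\ge\eta$ and $\Qn(F)\le\beta/\eta$.
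\end{lemma}
\begin{IEEEproof}
The event $\{\Pn(F)\ge\eta\}$ has probability at least $\eta$. Conditioned on it, $\Qn(F)$ has mean at most $\beta/\eta$.
\end{IEEEproof}

Let $\rho\in(0,1]$. A subset $G$ of a product of two finite sets is \emph{$\rho$-homogeneous} if, for every product pmf, some rectangle of probability at least $\rho$ is contained in $G$ or disjoint from $G$. The next lemma iterates this property, in the way that large rectangles are turned into protocols in communication complexity \cite{NW}. The point is that its exponent does not depend on $k$.

\begin{lemma}\label{lem:rect}
Let $G=G_1\cap\dots\cap G_k$, where $k\ge1$ and each $G_i$ is $\rho$-homogeneous. If $(\mu\otimes\nu)(G)=a>0$, then $G$ contains a rectangle of probability at least $(2^{-k-1}a)^{5/\rho}$.
\end{lemma}
\begin{IEEEproof}
Draw a pair from $\mu\otimes\nu$. We maintain a rectangle containing the pair, initially the whole space, and a counter $s$, initially $0$. Given the history, the pair has law $\mu\otimes\nu$ conditioned on the current rectangle, which is a product pmf.

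In each round, choose a subrectangle $A\times B$ of conditional probability at least $\rho$ that is contained in $G_{s+1}$ or disjoint from it. The sets $A$ and $B$ cut the current rectangle into four cells, and we move to the cell that contains the pair. If this cell is $A\times B$ and is disjoint from $G_{s+1}$, we stop and discard the pair. If it is $A\times B$ and is contained in $G_{s+1}$, we increase $s$ by one. We also stop when $s=k$, and the current rectangle then lies in $G$.

The expectation of $2^{-s}\one\{\text{not stopped}\}$ is multiplied by at most $1-\rho/2$ in each round. Hence the probability of not stopping within $L$ rounds is at most $2^ke^{-\rho L/2}$. This is at most $a/2$ for
\[
L=\Big\lceil\frac2\rho\ln\frac{2^{k+1}}a\Big\rceil .
\]
Pairs in $G$ are never discarded. So the rectangles at which $s$ reaches $k$ within $L$ rounds have total probability at least $a/2$. There are at most $4^L$ of them. Since $2\ln4<3$, one has probability at least
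\[
\frac a2\,4^{-L}\ge\frac a8\,(2^{-k-1}a)^{3/\rho}\ge(2^{-k-1}a)^{5/\rho}.
\]
\end{IEEEproof}

Part (b) of the next lemma is the bound behind the converse of \cite{SP}. We include it because the same proof covers it.

\begin{lemma}\label{lem:exp}
(a) If $G_n\subseteq\mc U_1^n\times\mc U_2^n$ is rectangle-rich, $C_n\subseteq\mc V^n$, and $(G_n\times C_n)$ is $P$-heavy, then
\[
\limsup_n-\tfrac1n\ln\Qn(G_n\times C_n)\le\EGK .
\]
(b) If the boxes $A_{1,n}\times A_{2,n}\times C_n$ are $P$-heavy and $A_{\ell,n}=\mc U_\ell^n$ for $\ell\notin\mc S$, then
\[
\limsup_n-\tfrac1n\ln\Qn(A_{1,n}\times A_{2,n}\times C_n)\le E_{\mc S}.
\]
\end{lemma}
\begin{IEEEproof}
Suppose that $(C_n)$ is $P_V$-heavy and that $(G_n)$ is rectangle-rich and $R$-heavy, where $R$ has marginals $P_{U_1}$ and $P_{U_2}$. Let $\tilde P$ have the three marginals of $P$ and support exactly $\cl(R)\times\operatorname{supp}P_V$.

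By Proposition~\ref{prop}, $(G_n)$ is $\tilde P_{U_1U_2}$-heavy. Hence $F_n=G_n\times C_n$ is heavy for $\tilde P_{U_1U_2}\otimes P_V$. As a subset of $(\mc U_1\times\mc U_2)^n\times\mc V^n$, the set $F_n$ is a rectangle, so $(F_n)$ is rectangle-rich. A second application of Proposition~\ref{prop} shows that $(F_n)$ is $\tilde P$-heavy.

Fix $\eta>0$. By Hoeffding's inequality, $\frac1n\ln(\tilde P^{\otimes n}/\Qn)$ exceeds $D(\tilde P\|Q)+\eta$ with $\tilde P^{\otimes n}$-probability at most $e^{-cn}$, for some $c>0$. Therefore
\[
\Qn(F_n)\ge e^{-n(D(\tilde P\|Q)+\eta)}\big(\tilde P^{\otimes n}(F_n)-e^{-cn}\big).
\]
Letting $n\to\infty$ and then $\eta\to0$ gives
\begin{equation}\label{eq:com}
\limsup_n-\tfrac1n\ln\Qn(F_n)\le D(\tilde P\|Q).
\end{equation}
This bound extends to every $\tilde P$ with the three marginals of $P$ and $\tilde P_{U_1U_2}(\cl(R))=1$. Indeed, let $R^*$ have the marginals of $R$ and make $U_1,U_2$ independent given their common component. Mix $\tilde P$ with a vanishing amount of $R^*\otimes P_V$, and use that $D(\cdot\|Q)$ is continuous because $Q>0$.

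Part (a) is the case $R=P_{U_1U_2}$. For part (b) with $\mc S=\{1,2\}$, take $G_n=A_{1,n}\times A_{2,n}$ and $R=P_{U_1}\otimes P_{U_2}$. For smaller $\mc S$, first replace each $U_\ell$ with $\ell\notin\mc S$ by a constant. By the chain rule, the resulting minimum is $E_{\mc S}$.
\end{IEEEproof}

\subsection{Converse}\label{sec:conv}

Consider a sequence of schemes with $\limsup\alpha_n\le\epsilon$, and put $\eta=(1-\epsilon)/4$. Each noise sequence determines a set $F$ of accepted source triples. By Lemma~\ref{lem:fix}, for large $n$ we can fix $z^n$ so that
\begin{equation}\label{eq:F}
\Pn(F)\ge\eta,\qquad\Qn(F)\le\beta_n/\eta .
\end{equation}

Define the \emph{active set} of Sensor $\ell$ as $I_\ell=\{i:c_\ell(x_{\ell,i})\ge c_0\}$. Then
\begin{equation}\label{eq:k}
|I_1|+|I_2|\le k\triangleq\lceil(\Gamma_1+\Gamma_2)/c_0\rceil=o(n).
\end{equation}
By (Q2), $Y_i=q(0,0,z_i)$ outside $I_1\cup I_2$. Thus $(I_1,I_2,Y^n)$ takes at most $\binom n{\le k}^2|\mc Y|^k=e^{o(n)}$ values. Partition $F$ according to this value, and keep a part of largest $\Pn$-probability. It has the form $G_n\times C_n$, where $G_n$ is the set of pairs $(u_1^n,u_2^n)$ that produce the chosen value $(I_1,I_2,y^n)$, and $C_n=\{v^n:g(y^n,v^n)=0\}$. By \eqref{eq:F}, $(G_n\times C_n)$ is $P$-heavy.

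The set $G_n$ is the intersection of one rectangle, which specifies the active sets, with the at most $k$ sets
\begin{equation}\label{eq:slot}
\big\{(u_1^n,u_2^n):\ q\big(f_{1,i}(u_1^n),f_{2,i}(u_2^n),z_i\big)=y_i\big\},\qquad i\in I_1\cup I_2,
\end{equation}
where $f_{\ell,i}$ is the $i$-th symbol of $f_\ell$. A rectangle is $\frac14$-homogeneous, since one of the four cells that it defines has probability at least $\frac14$. For the sets \eqref{eq:slot} we use the following theorem of Alon, Pach, Pinchasi, Radoi\v ci\'c and Sharir \cite{APPRS}.
\begin{quote}
Any two finite multisets of vectors in $\mathbb R^d$ have sub-multisets $A$ and $B$, each of relative size at least $2^{-d-1}$, such that either $\langle a,b\rangle\ge0$ on all of $A\times B$, or $\langle a,b\rangle<0$ on all of $A\times B$.
\end{quote}
By rational approximation, the same holds for two finitely supported pmfs. Each polynomial in (Q1) is the inner product of a vector depending on $x_1$ with the vector of the $d=\binom{d_2+m}{m}$ monomials in $x_2$ of degree at most $m$. Apply the theorem to the $m$ polynomials in turn, each time conditioning on the rectangle already found. This gives a rectangle of probability at least $\rho\triangleq4^{-m(d+1)}$ on which the $i$-th output is constant.

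All sets \eqref{eq:slot} are therefore $\rho$-homogeneous, with $\rho$ independent of $n$ and $z^n$. By Lemma~\ref{lem:rect} and \eqref{eq:k}, $(G_n)$ is rectangle-rich with $\kappa=5/\rho$ and $\delta_n=\kappa(k+2)(\ln2)/n$. Since $\beta_n\ge\eta\,\Qn(G_n\times C_n)$, Lemma~\ref{lem:exp}(a) gives $\theta^*\le\EGK$.

The proof fixes $z^n$ at the start, so neither the law of the noise nor who knows it plays a role. With feedback, replace $f_{\ell,i}(u_\ell^n)$ by $f_{\ell,i}(u_\ell^n,y^{i-1})$ in the description of $G_n$. This is still a function of $u_\ell^n$ alone, because $y^n$ is fixed. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th2}}\label{sec:p2}

We write $\sigma=\sigma_n$.

\subsection{Achievability}

Case 1) is Stein's lemma for $V^n$. For the other cases, put $r=\lfloor\Gamma/2\rfloor$. Since $\mathbb P[|Z|\ge s]\le e^{-s^2/2}$, a union bound gives
\begin{equation}\label{eq:tail}
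\mathbb P\big[\,|Z_i|\ge s\text{ for at least }r/4\text{ indices }i\le2r\,\big]\le4^re^{-rs^2/8}.
\end{equation}
If $rs^2/n\to\infty$, this decays faster than every exponential in $n$. Both sensors will be silent after slot $2r$.

\textit{Case 2).} Each sensor uses $r$ slots alone. It sends $+1$ in all of them if its sequence is typical, and $-1$ otherwise. The decision center decodes both bits by majority, and accepts if they report typicality and $V^n$ is typical. A decoding error implies the event in \eqref{eq:tail} with $s=1/\sigma$, and $rs^2/n\to\infty$. The scheme thus has the exponent of Han's test, which approaches $E_{\{1,2\}}$ as the typicality parameter tends to $0$.

\textit{Case 3).} Take $N,M_1,M_2$ from Section~\ref{sec:ach}, and let $K=\lceil4N^{2/r}\rceil=e^{O(n/\Gamma)}$. A Hamming ball of radius $r/2$ in $\{0,\dots,K-1\}^r$ has at most $2^rK^{r/2}$ elements. Greedy selection therefore gives at least $(\sqrt K/2)^r\ge N$ words at pairwise distance at least $r/2$. Assign a different such word $h(M)$ to each message $M$. For $i\le r$, the sensors send
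\[
(x_{1,i},x_{2,i})=\frac{\big(\frac12+h_i(M_1),\,-h_i(M_2)\big)}K,\qquad
(x_{1,r+i},x_{2,r+i})=\frac{\big(\frac12-h_i(M_1),\,h_i(M_2)\big)}K .
\]
If $M_1=M_2$, all $2r$ input sums equal $1/(2K)$. Otherwise at least $r/2$ of them are at most $-1/(2K)$.

The decision center accepts if fewer than $r/4$ of these outputs are $0$ and $V^n$ is typical. Its decision differs from the ideal test only on the event in \eqref{eq:tail} with $s=1/(2K\sigma)$. Here $\frac\Gamma n\ln s=\frac\Gamma n\ln\frac1\sigma-O(1)\to\infty$, so $rs^2/n\to\infty$. Hence $\theta^*\ge\EGK$.

\subsection{Converse}

The MAC is quantized with $c_0=1$, so case 3) follows from Theorem~\ref{th1}.

In the other cases we round the codewords and keep the decision function. In case 1) we replace every input by $0$. In case 2) we round every input towards zero to a multiple of $\sigma$. The vector $x_1^n+x_2^n$ moves by a squared distance of at most $\sigma^2t_n$, where $t_n=4\Gamma/\sigma^2$ in case 1) and $t_n=4\Gamma$ in case 2). In both cases $t_n=o(n)$.

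Let $\varphi$ and $\hat\varphi$ be the acceptance probabilities given the sources, before and after rounding. For $p>1$, the likelihood ratio between the two Gaussian laws at the comparator has $L^p$-norm at most $e^{(p-1)t_n/2}$ under the law in its denominator. H\"older's inequality with $p=1+1/\eta$ gives, for every $\eta>0$,
\[
\hat\varphi\ge\varphi^{1+\eta}e^{-(1+1/\eta)t_n/2},\qquad\varphi\ge\hat\varphi^{1+\eta}e^{-(1+1/\eta)t_n/2}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:round}
\E_{\Pn}[\hat\varphi]\ge e^{-o(n)},\qquad\beta_n\ge e^{-o(n)}\big(\E_{\Qn}[\hat\varphi]\big)^{1+\eta}.
\end{equation}

Use Lemma~\ref{lem:fix} to fix the noise in the rounded scheme. The resulting acceptance sets are $P$-heavy and have $\Qn$-probability at most $e^{o(n)}\E_{\Qn}[\hat\varphi]$. Each is a union of boxes, one for each pair of rounded codewords. In case 1) there is a single box $\mc U_1^n\times\mc U_2^n\times C_n$. In case 2) each sensor has at most $\binom n{\le\Gamma}(3/\sigma)^\Gamma=e^{o(n)}$ rounded codewords, so we can choose a $P$-heavy sequence of boxes.

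Lemma~\ref{lem:exp}(b) and \eqref{eq:round} now give $\theta^*\le(1+\eta)E_\emptyset$ in case 1) and $\theta^*\le(1+\eta)E_{\{1,2\}}$ in case 2). Let $\eta\to0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th3}}\label{sec:p3}

Case 1) is contained in Theorem~\ref{th1}, so we consider case 2).

\subsection{Achievability}

We use the scheme of \cite{BW}. Each sparse sensor gets a phase of $r$ slots, with $r$ as in Section~\ref{sec:ach} and $\bar c$ a bound on the cost functions. In the phase of Sensor 1, take $y,x_1,x_1',x_2$ from the definition of sparsity. Sensor 2 sends $x_2$, while Sensor 1 sends $x_1'$ if its sequence is typical and $x_1$ otherwise. The phase of Sensor 2 is symmetric. The decision center accepts if the designated output appears in every phase and $V^n$ is typical.

Then $\alpha_n\to0$, and acceptance implies that $V^n$ and all $U_\ell^n$ with $\ell\in\mc S$ are typical. The method of types gives $\theta^*\ge E_{\mc S}$.

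\subsection{Converse}

Since $\mc Z$ is finite, all nonzero values of $W$ are at least some $w_0>0$. The costs are bounded and the MAC is not in $\mc C_{\mathrm{ladder}}$, so for some $L$ it has no ladder of length $L$. Fix $n$, and let $\mc X_\ell'$ be the finite set consisting of $0$ and the symbols used by Sensor $\ell$.

\textit{Step 1: Covering the support of $W$ by rectangles.} We show that there is $\gamma>0$, independent of $n$, such that for each $y$ some random rectangle $\mathsf R_y\subseteq\mc X_1'\times\mc X_2'$ satisfies
\begin{equation}\label{eq:cover}
\gamma\,W(y|x_1,x_2)\le\mathbb P[(x_1,x_2)\in\mathsf R_y]\le w_0^{-1}W(y|x_1,x_2)\quad\text{on }\mc X_1'\times\mc X_2'.
\end{equation}
Order $\mc X_2'$ as a subset of $\mathbb R$. A \emph{run} of $x_1\in\mc X_1'$ is a maximal set of consecutive points $x_2\in\mc X_2'$ with $W(y|x_1,x_2)=0$. By (Q1), the function $W(y|x_1,\cdot)$ is determined by the signs of $m|\mc Z|$ univariate polynomials of degree at most $m$. So each $x_1$ has at most $\tau\triangleq2m^2|\mc Z|+1$ runs.

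We claim that each $x_2$ lies in at most $L^2$ distinct sets that are runs. Suppose that runs containing $x_2$ have left endpoints $l_0<l_1<\dots<l_L$ and belong to the inputs $a_0,\dots,a_L$. For $j\ge1$, let $b_j$ be the predecessor of $l_j$ in $\mc X_2'$. Maximality of runs gives $W(y|a_j,b_j)>0$. For $1\le i<j$ we have $l_i\le b_j<x_2$, so $W(y|a_i,b_j)=0$. This is a ladder of length $L$, a contradiction. Hence there are at most $L$ left endpoints and, symmetrically, at most $L$ right endpoints.

Color each distinct run red or blue by an independent fair coin. Let $\mathsf R_y=A\times B$, where $A$ consists of the $x_1$ whose runs are all red, and $B$ consists of the $x_2$ that lie only in blue runs. A pair with $W(y|x_1,x_2)=0$ never lies in $\mathsf R_y$. For any other pair, no run of $x_1$ contains $x_2$, so the pair lies in $\mathsf R_y$ with probability at least $\gamma\triangleq2^{-\tau-L^2}$. This proves \eqref{eq:cover}.

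\textit{Step 2: Silencing the sensors that are not sparse.} Replace all codewords of each sensor $\ell\notin\mc S$ by $0^n$. By (Q2) and \eqref{eq:k}, the output law changes in at most $k$ slots. In these slots its support stays the same, and each nonzero probability changes by a factor in $[w_0,w_0^{-1}]$. Let $\varphi$ be the acceptance probability of the new scheme given the sources. It is within a factor $w_0^{-k}=e^{o(n)}$ of that of the old scheme.

\textit{Step 3: Reduction to a box.} Choose $(I_1,I_2)$ uniformly among the $e^{o(n)}$ pairs of sets with $|I_1|+|I_2|\le k$, and let $I=I_1\cup I_2$. Draw the symbols $y_i$ independently, uniformly on $\mc Y$ for $i\in I$ and from $W(\cdot|0,0)$ for $i\notin I$. For $i\in I$, draw independent copies $\mathsf R^{(i)}$ of $\mathsf R_{y_i}$. Let $F$ be the set of source triples for which
\begin{itemize}
\item the active sets are $I_1$ and $I_2$,
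\item $(x_{1,i},x_{2,i})\in\mathsf R^{(i)}$ for all $i\in I$, and
\item $g(y^n,v^n)=0$.
\end{itemize}
This set is a box. If it is nonempty, its factor for a silent sensor is the whole space.

By \eqref{eq:cover} and (Q2), the probability that a given triple lies in $F$ is within a factor $e^{o(n)}$ of $\varphi$, uniformly over the triples. Hence $\E[\Pn(F)]\ge e^{-o(n)}$ and $\E[\Qn(F)]\le e^{o(n)}\beta_n$. Lemma~\ref{lem:fix} gives a $P$-heavy sequence of such boxes with $\Qn$-probability at most $e^{o(n)}\beta_n$. Lemma~\ref{lem:exp}(b) then gives $\theta^*\le E_{\mc S}$. \hfill$\blacksquare$

\section{Summary and Discussion}\label{sec:sum}

For two sensors and a strictly positive alternative, the largest Stein-exponent of a quantized MAC under sublinear costs is $\EGK$. The entire advantage over noiseless links comes from letting the channel verify that the sensors agree on their common part. One comparator is enough for this. More antennas, finer converters, polynomial front ends and feedback cannot raise the exponent further.

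Several cases are not settled here. Theorem~\ref{th2} does not cover the transitions $\Gamma/\sigma_n^2\asymp n$ and $\Gamma\ln(1/\sigma_n)\asymp n$. The classification in Theorem~\ref{th3} uses the order on a scalar input, although the bound of Theorem~\ref{th1} holds in every dimension. Finally, with three sensors a comparator can verify integer relations such as $U_3=U_1+U_2$, which need not come from a common part of any two sensors. The largest exponent for three or more sensors remains open.

\appendices
\section{Proof of Proposition~\ref{prop}}

Let $\kappa$ and $\delta_n$ be as in Definition~\ref{def:rich}. For a pmf $T$ on $\mc A\times\mc B$, define
\[
\psi(T)\triangleq\limsup_n-\tfrac1n\ln T^{\otimes n}(G_n)\in[0,\infty].
\]
We are given $\psi(R)=0$ and must show $\psi(R')=0$. Call $\pi$ a \emph{mild coupling} of $\mu$ and $\nu$ if it has these marginals and $\pi\ge\frac12\mu\otimes\nu$.

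\textit{Step 1: Mild couplings preserve rectangles.} The following is a simple form of reverse hypercontractivity \cite{MOS}, which we prove directly. For a mild coupling $\pi$ and functions $f\ge0$ on $\mc A$ and $h\ge0$ on $\mc B$,
\begin{equation}\label{eq:rh}
\E_\pi[f^2h^2]\ge(\E_\mu f)^2(\E_\nu h)^2 .
\end{equation}
We may assume $\E_\mu f=\E_\nu h=1$. Let $s_f,s_h$ be the standard deviations, and write $\pi=\frac12\mu\otimes\nu+\frac12\pi'$, where $\pi'$ is a coupling of $\mu$ and $\nu$. The covariance $c$ of $f$ and $h$ under $\pi'$ is at least $-s_fs_h$. Therefore
\[
\E_\pi[f^2h^2]\ge\tfrac12(1+s_f^2)(1+s_h^2)+\tfrac12(1+c)^2\ge1+\tfrac12(s_f^2+s_h^2)+c\ge1 .
\]
Applying \eqref{eq:rh} to one coordinate at a time extends it to products of mild couplings $\pi_i$ of $\mu_i$ and $\nu_i$. For indicator functions this gives
\begin{equation}\label{eq:rhn}
\Big(\bigotimes_i\pi_i\Big)(A\times B)\ge\Big[\Big(\bigotimes_i\mu_i\Big)(A)\,\Big(\bigotimes_i\nu_i\Big)(B)\Big]^2 .
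\end{equation}

\textit{Step 2: Recoupling a mixture.} Let $T=\sum_t\lambda_t\,\mu_t\otimes\nu_t$ be a finite mixture of product pmfs. Let $T'=\sum_t\lambda_t\pi_t$, where each $\pi_t$ is a mild coupling of $\mu_t$ and $\nu_t$. We claim that
\begin{equation}\label{eq:move}
\psi(T')\le2\kappa\,\psi(T).
\end{equation}
For a sequence $t^n$, write $\mu_{t^n}=\bigotimes_i\mu_{t_i}$, and define $\nu_{t^n}$ and $\pi_{t^n}$ likewise. Apply \eqref{eq:rhn} to the rectangle that Definition~\ref{def:rich} provides for $\mu_{t^n}$ and $\nu_{t^n}$. This gives
\[
\pi_{t^n}(G_n)\ge e^{-2n\delta_n}\big[(\mu_{t^n}\otimes\nu_{t^n})(G_n)\big]^{2\kappa}.
\]
Average over $t^n\sim\lambda^{\otimes n}$. Jensen's inequality yields $T'^{\otimes n}(G_n)\ge e^{-2n\delta_n}[T^{\otimes n}(G_n)]^{2\kappa}$, which proves \eqref{eq:move}.

A point mass is a product pmf and a mild coupling of its own marginals. So \eqref{eq:move} also applies when we recouple only part of the mass of $T$ and leave the rest in place.

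\textit{Step 3: Enlarging the support.} Suppose that $\psi(T)=0$, that $T$ is positive at $(a,b)$, $(a,b')$ and $(a',b)$, and that $T(a',b')=0$. Let $2\lambda$ be the smallest of the three positive masses. Let $\Delta$ equal $+1$ at $(a,b)$ and $(a',b')$, equal $-1$ at $(a,b')$ and $(a',b)$, and vanish elsewhere. For $0<s\le\frac14$, put
\[
T_s\triangleq T+\lambda s\Delta .
\]
This pmf has the marginals and the components of $T$, and its support has the one additional point $(a',b')$. Since $T_s\ge(1-s/2)T$,
\begin{equation}\label{eq:small}
\psi(T_s)\le-\ln(1-s/2)\le s .
\end{equation}

Let $p=\sqrt s$. Let $\mu$ put the masses $1-p,p$ on $a,a'$, and let $\nu$ put the same masses on $b,b'$. Then $T_s\ge\lambda\,\mu\otimes\nu$: equality holds at $(a',b')$, and $T_s\ge\lambda$ at the other three points. Set $s'=\sqrt s/2$. Since $0\le s'-s\le p(1-p)/2$, the pmf $\mu\otimes\nu+(s'-s)\Delta$ is a mild coupling of $\mu$ and $\nu$. Substituting it for $\mu\otimes\nu$ turns $T_s$ into $T_{s'}$. By \eqref{eq:move},
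\begin{equation}\label{eq:sqrt}
\psi(T_{\sqrt s/2})\le2\kappa\,\psi(T_s).
\end{equation}

Now take $s_i=4^{-1-2^i}$, so that $s_0=\frac1{16}$ and $s_i=\sqrt{s_{i+1}}/2$. Applying \eqref{eq:sqrt} $i$ times and then \eqref{eq:small} gives
\[
\psi(T_{1/16})\le(2\kappa)^i\,4^{-1-2^i}.
\]
The right-hand side tends to $0$ as $i\to\infty$. Hence $\psi(T_{1/16})=0$.

A connected bipartite graph that is not complete contains a path with three edges whose endpoints are not adjacent. Starting from $R$, we can therefore repeat this step until every component is complete. After finitely many repetitions we obtain a pmf $R''$ with the marginals of $R$, support $\cl(R)$, and $\psi(R'')=0$.

\textit{Step 4: Moving within the closure.} Let $\zeta>0$ be the smallest value of $R'$ and $R''$ on $\cl(R)$. Divide the line segment from $R''$ to $R'$ into finitely many steps $T\to T'$ with $|T'-T|\le\zeta/2$ entrywise.

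On each block $\mc A_j\times\mc B_j$, the pmf $T$ dominates the constant $\zeta$, which is a multiple of a product of uniform pmfs. The difference $T'-T$ has zero row and column sums within each block. Hence $\zeta+T'-T$, restricted to the block, is the same multiple of a mild coupling of these uniform pmfs. Making this substitution on all blocks turns $T$ into $T'$. By \eqref{eq:move}, $\psi(T)=0$ implies $\psi(T')=0$. After the last step, $\psi(R')=0$. \hfill$\blacksquare$

\end{document}
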